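\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{property}{Property}
\newtheorem{remark}{Remark}

\begin{document}

\title{Constrained Tracking Control of Uncertain Euler-Lagrange Systems with No Torque Reserve along the Reference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper develops a controller for fully actuated Euler-Lagrange (E-L) systems with position, velocity and torque limits, all of which may be active along the reference. The dynamics are unknown and need not be linearly parameterized. We assume that the actuators strictly dominate gravity plus a friction term, that the initial kinetic energy is below an explicit level, that the reference is known in advance, and that rough plant bounds are available for tuning. A saturated PD law with growing gain follows the reference with a vanishing time lead. It meets the constraints and tracks asymptotically whenever the reference exceeds the limits by at most a known, nonincreasing, integrable function of time. For periodic references that respect the state limits and have piecewise Lipschitz acceleration, feasibility need not be assumed: the constraints always hold, and the error decays exponentially if any admissible input can achieve tracking. Otherwise the path is followed asymptotically at the largest feasible uniform speed. An example shows that integrability cannot be weakened, and that no design confining the tracking error to a small tube can give these guarantees.
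\end{abstract}

\section{Introduction}
Fast motions of a mechanical system are planned at the limits of the machine. A minimum-time trajectory, for instance, typically keeps some actuator saturated throughout \cite{bobrow}. No torque is then left for feedback, although feedback is what compensates for an uncertain model. It is therefore natural to ask whether an uncertain system can safely track every reference that the known system could track, including those that leave no reserve.

State constraints are commonly enforced by reference governors \cite{garone} or control barrier functions \cite{cortez}, which usually rely on a model. Under uncertainty, the standard tool is the Barrier Lyapunov Function (BLF) \cite{tee,gupta}. It confines the tracking error to a tube that fits between the reference and the boundary of the safe set.

For input constraints alone, asymptotic tracking has been obtained by bounded adaptive laws \cite{lopez15,lopez17} and by saturated robust integral feedback \cite{fischer}. The saturation level must strictly exceed a bound on the torque that the reference requires. Funnel and prescribed performance designs can instead widen their error bounds during saturation \cite{berger,gkesoulis}, in which case these bounds are no longer hard constraints.

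Ghosh and Bhasin \cite{source} considered both kinds of constraints for E-L systems with known inertia and linearly parameterized dynamics. Their Theorem~1 asserts constraint satisfaction, boundedness and asymptotic tracking for small initial errors, provided that some feasible policy exists. Later work replaces this proviso by checkable sufficient conditions \cite{ghosh25,das}. In particular, Das and Jagtap \cite{das} keep the errors of an unknown E-L system in prescribed funnels when the torque limit exceeds a worst-case bound on the drift by a positive surplus. Such conditions exclude references that use the full torque. The assertion of \cite{source} includes these references, but Section~\ref{sec:limits} shows that it fails for one of them.

The main contribution of this paper is a controller that needs no reserve along the reference. It uses neither the inertia matrix nor a regressor. We assume that the actuators strictly dominate gravity plus a friction term, and that the initial kinetic energy obeys an explicit bound, which every rest state in the safe set satisfies. The results are as follows.
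\begin{itemize}
\item Theorem~\ref{th:main} gives the four conclusions of \cite{source} for references that lie on the limits, or even exceed them by a known, nonincreasing, integrable amount. For recurrent references, the existence of a feasible policy is then necessary and sufficient.
\item Theorem~\ref{th:per} removes the feasibility hypothesis for periodic references that respect the state limits and have piecewise Lipschitz acceleration. The controller safely finds the largest feasible uniform speed, and tracks whenever any input can.
\item Theorem~\ref{th:limits} shows that the integrability condition is sharp. It also shows that an arbitrarily small initial error may have to grow to a fixed size before it can converge.
\end{itemize}
Our two assumptions are not implied by those of \cite{source}. The design also uses a preview of the reference, rough plant bounds to select a small parameter, and a gain that grows without bound. Loose plant bounds slow the transient, but they do not exclude any reference.

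Several ingredients are known. The scaling of torque with speed is due to Hollerbach \cite{hollerbach}, and online time scaling under torque limits to Dahl and Nielsen \cite{dahl}. The feedback is a boundary-layer law \cite{slotine} whose layer shrinks as in asymptotic funnel control \cite{lee}. Energy-based safe sets appear in \cite{singletary}, and governors that learn by Lipschitz-safe steps in \cite{liu}. The step that we believe to be new is to place the plant \emph{ahead} of the reference and let the reference catch up. The plant then always moves more slowly than the reference, which creates a positive reserve that vanishes together with the tracking error.

\section{Problem Formulation}
The Euclidean norm and its induced matrix norm are written $\|\cdot\|$. Relations that involve the derivative of a Lipschitz function are understood almost everywhere. The mean of a signal $f$ over an interval $I$ is $\langle f\rangle_I$.

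\subsection{Problem Statement}
The plant is
\begin{equation}
M(q)\ddot q+V_m(q,\dot q)\dot q+G_r(q)+F_d(\dot q)=\tau,
\label{plant}
\end{equation}
where $q,\dot q\in\mathbb R^n$ are measured and $\tau\in\mathbb R^n$ is the input. The inertia $M$, the Coriolis matrix $V_m$, the gravity $G_r$ and the friction $F_d$ are all unknown. We abbreviate the left side of (\ref{plant}) by $\Phi(q,\dot q,\ddot q)$ and use the following standard properties.

\begin{property}
$M$ is symmetric and $C^1$, with $m_1I\le M(q)\le m_2I$ for constants $m_1,m_2>0$. The maps $V_m$, $G_r$ and $F_d$ are locally Lipschitz.
\end{property}

\begin{property}\label{pr:el}
$V_m(q,v)$ is linear in $v$, $\dot M-2V_m$ is skew-symmetric, and $v^TF_d(v)\ge0$ for all $v$. In particular, $F_d(0)=0$.
\end{property}

\textbf{State constraint:} For given $\beta_1,\beta_2>0$, the state must stay in
\[
\Omega_q=\{(q,\dot q):\|q\|<\beta_1,\ \|\dot q\|<\beta_2\}.
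\]

\textbf{Input constraint:} An input is \emph{admissible} if it is measurable and takes values in a given compact convex set $\Omega_\tau$ with nonempty interior. This covers the ball $\|\tau\|\le\tau_{max}$ of \cite{source}, as well as separate limits on each joint. The \emph{reserve} of a torque $w$ is
\[
D(w)=\min_{\|\xi\|=1}\ \max_{w'\in\Omega_\tau}\xi^T(w'-w).
\]
The function $D$ is concave and $1$-Lipschitz. For $d\ge0$, we have $D(w)\ge d$ exactly when $\Omega_\tau$ contains the closed ball of radius $d$ about $w$. For the set of \cite{source}, $D(w)=\tau_{max}-\|w\|$.

The reference $q_d$ is known in advance, is $C^1$, and has a Lipschitz derivative. Its acceleration may therefore jump. A constant $K\ge1+\max\{\beta_1,\beta_2\}$ bounds $\|q_d\|$, $\|\dot q_d\|$ and $\|\ddot q_d\|$. Let $e=q-q_d$, and let $\tau_d=\Phi(q_d,\dot q_d,\ddot q_d)$ be the unknown torque along the reference.

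\begin{assumption}\label{as:ref}
There is a known nonincreasing function $\eta:[0,\infty)\to[0,\infty)$ with $\int_0^\infty\eta<\infty$ such that
\begin{equation}
\begin{gathered}
\|q_d(t)\|\le\beta_1+\eta(t),\quad\|\dot q_d(t)\|\le\beta_2+\eta(t),\\
D(\tau_d(t))\ge-\eta(t).
\end{gathered}
\label{excess}
\end{equation}
\end{assumption}

The principal case is $\eta=0$, in which the reference may stay on the limits forever. For $\omega\in[0,1)$, define
\[
H_\omega(v)=\frac{F_d(\omega v)-\omega^2F_d(v)}{1-\omega^2}.
\]

\begin{assumption}\label{as:static}
There is a known $\rho>0$ such that $D(G_r(q))\ge\rho$ for $\|q\|\le\beta_1$, and
\begin{equation}
D\big(G_r(q_d(t))+H_\omega(\lambda\dot q_d(t))\big)\ge\rho
\label{static}
\end{equation}
for all $t\ge0$, $\omega\in[0,1)$ and $\lambda\in[0,1]$.
\end{assumption}

\begin{remark}\label{rm:fric}
Assumption~\ref{as:static} involves neither $M$, $V_m$ nor $\ddot q_d$. Without friction, it says that the actuators can hold the plant still with some torque to spare. If $F_d(v)$ is a viscous term $Bv$ plus a quadratic drag, then $H_\omega(v)=\frac{\omega}{1+\omega}Bv$. By concavity, (\ref{static}) then holds as soon as $G_r(q_d)$ and $G_r(q_d)+\frac12B\dot q_d$ have reserve at least $\rho$.
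\end{remark}

\begin{assumption}\label{as:init}
For some $\gamma>0$, the kinetic energy $E=\frac12\dot q^TM\dot q$ satisfies
\[
E(0)<\tfrac12m_1\beta_2^2,\qquad\|q(0)\|+E(0)/\rho\le\beta_1-\gamma.
\]
\end{assumption}

\begin{remark}
Assumption~\ref{as:init} does not involve the tracking error. To see that the last two assumptions are tight, take $\ddot q=\tau+1-\rho$ with $|\tau|\le1$ and $0<\rho\le1$. If $q(0)\ge0$ and $\dot q(0)>0$, then Assumption~\ref{as:init} is necessary for staying in $\Omega_q$. If instead $\rho=0$, the reference $q_d=0$ satisfies Assumption~\ref{as:ref}, but it cannot be approached from rest at $q(0)>0$.
\end{remark}

The \emph{control objective} is to generate an admissible input under which the state stays in $\Omega_q$ and $e,\dot e\to0$. The feasibility hypothesis of \cite{source} is that such an input exists.

To relate that hypothesis to Assumption~\ref{as:ref}, call $q_d$ \emph{recurrent} if $q_d(\cdot+\ell_j)\to q_d$ in $C^1$ on compact intervals, for some sequence $\ell_j\to\infty$. Periodic references and finite sums of sinusoids are recurrent.

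\begin{lemma}\label{lm:nec}
Let $q_d$ be recurrent. If some input achieves the control objective from some initial state, then (\ref{excess}) holds with $\eta=0$.
\end{lemma}
\begin{proof}
Let $q$ be the resulting motion. The shifts $q(\cdot+\ell_j)$ converge to $q_d$ in $C^1$ on compact intervals, which gives the first two bounds. Their accelerations are uniformly bounded by (\ref{plant}), so they converge weak-$*$ to $\ddot q_d$. Since $\Phi$ is affine in the acceleration, $\langle\tau(\cdot+\ell_j)\rangle_I\to\langle\tau_d\rangle_I$ for every compact interval $I$. These means lie in the closed convex set $\Omega_\tau$. Hence $\tau_d(t)\in\Omega_\tau$ at every Lebesgue point.
\end{proof}

\section{Proposed Methodology}
The controller has a small parameter $a\in(0,\frac12]$. It generates a target $p(t)\in\mathbb R^n$ and a scalar $u(t)\in(0,1]$ that measures the reserve available along the target. The filtered error is
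\begin{equation}
r=\dot q-(1-au)\dot p+z,\qquad z=q-(1-au)p.
\label{r}
\end{equation}
The factor $1-au$ draws the target slightly into the safe set.

Below, $C$ and $c$ denote positive constants that may change from line to line. They depend only on $\beta_1$, $\beta_2$, $\Omega_\tau$, $m_1$, $m_2$, $\rho$, $\gamma$, $K$, and on bounds for the sizes and Lipschitz constants of $M,V_m,G_r,F_d$ on $\{\|q\|,\|\dot q\|\le K\}$. The phrase ``$a$ is small'' means that $a$ is below a positive threshold determined by the same data.

\subsection{Input Constraint Satisfaction Using Projection}
With $\Pi$ the Euclidean projection onto $\Omega_\tau$, the input is
\begin{equation}
\tau=\Pi(-r/\mu),\qquad\mu=a^4u^3.
\label{law}
\end{equation}
For every $w'\in\Omega_\tau$, the projection satisfies $(r/\mu+\tau)^T(\tau-w')\le0$. Thus
\[
r^T(\tau-w')\le\mu\,\tau^T(w'-\tau)\le C\mu.
\]
If $D(w)\ge d\ge0$, the choice $w'=w-d\,r/\|r\|$ gives
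\begin{equation}
r^T(\tau-w)\le-d\|r\|+C\mu.
\label{proj}
\end{equation}
If $\Omega_\tau$ is the ball of \cite{source} and $\|r\|\ge\mu\tau_{max}$, then $\tau=-\tau_{max}r/\|r\|$, and (\ref{proj}) holds without the term $C\mu$.

\subsection{Reserve Generation Using Time Scaling}
Running through the reference path at a uniform speed factor $\lambda\in[0,1]$ requires the torque
\[
\tau_\lambda(s)=\Phi\big(q_d(s),\lambda\dot q_d(s),\lambda^2\ddot q_d(s)\big),
\]
so that $\tau_1=\tau_d$.

\begin{lemma}\label{lm:scale}
Under Assumption~\ref{as:static}, for all $\omega,\lambda\in[0,1]$,
\begin{equation}
D(\tau_{\omega\lambda}(s))\ge\omega^2D(\tau_\lambda(s))+(1-\omega^2)\rho.
\label{scale}
\end{equation}
\end{lemma}
\begin{proof}
The case $\omega=1$ is trivial. The inertial and Coriolis terms are quadratic in the speed factor, so for $\omega<1$,
\[
\tau_{\omega\lambda}=\omega^2\tau_\lambda+(1-\omega^2)\big[G_r(q_d)+H_\omega(\lambda\dot q_d)\big].
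\]
Now use (\ref{static}) and the concavity of $D$.
\end{proof}

Write $\tau_p=\Phi(p,\dot p,\ddot p)$. If $p=q_d(s)$, where $\dot s=\lambda(t)\in(0,1]$ is Lipschitz, then $\ddot p=\lambda^2\ddot q_d(s)+\dot\lambda\dot q_d(s)$. Consequently
\begin{equation}
D(\tau_p)\ge D(\tau_\lambda(s))-m_2K|\dot\lambda|.
\label{ramp}
\end{equation}

\subsection{State Constraint Satisfaction Using a Shrinking Tube}
Call the pair $(p,u)$ \emph{safe} on an interval if $p$ is $C^1$, $\dot p$ and $u$ are Lipschitz, and
\begin{equation}
\begin{gathered}
0<u\le1,\quad|\dot u|\le au,\quad\|\ddot p\|\le2K,\\
\|p\|\le\beta_1+a^2u,\quad\|\dot p\|\le\beta_2+a^2u,\\
D(\tau_p)\ge\rho u/8.
\end{gathered}
\label{safe}
\end{equation}

\begin{lemma}\label{lm:tube}
Let $a$ be small and let $(p,u)$ be safe on $[t_0,t']$. Suppose that $u(t_0)=1$, $z(t_0)=0$ and $\|r(t_0)\|\le a^3$. Then (\ref{plant}), (\ref{r}), (\ref{law}) has a unique solution on $[t_0,t']$. It stays in $\Omega_q$ and satisfies
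\begin{equation}
\|q-p\|+\|\dot q-\dot p\|\le Cau.
\label{close}
\end{equation}
If $u$ is constant on a subinterval $I$ of length $au$, then
\begin{equation}
\|\langle\tau\rangle_I-\langle\tau_p\rangle_I\|\le Cau.
\label{mean}
\end{equation}
If $\Omega_\tau$ is a ball about the origin, then $\|r\|/\mu\le C/a$.
\end{lemma}
\begin{proof}
The closed loop is continuous in $t$ and locally Lipschitz in the state, so it has a unique maximal solution. Let $W=(r^TM(q)r)^{1/2}$. Initially $W\le\sqrt{m_2}\,a^3<a^2$. Consider the maximal interval starting at $t_0$ on which
\begin{equation}
W<a^2u^2.
\label{tube}
\end{equation}
From (\ref{r}), $\dot z=-z+r+a\dot up$, and the last two terms have norm at most $Ca^2u$. Since $u(t-h)\le\exp(ah)u(t)$ for $h\ge0$ and $a\le\frac12$, variation of constants gives $\|z\|\le Ca^2u$. Hence also $\|\dot z\|\le Ca^2u$. For small $a$,
\begin{align*}
\|q\|&\le(1-au)(\beta_1+a^2u)+Ca^2u<\beta_1,\\
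\|\dot q\|&\le(1-au)(\beta_2+a^2u)+Ca^2u<\beta_2,
\end{align*}
and (\ref{close}) holds on this interval.

Next, $\dot r=\ddot q-\ddot p+au\ddot p+a\dot u\dot p+\dot z$, while $M(q)(\ddot q-\ddot p)=\tau-\Phi(q,\dot q,\ddot p)$. By (\ref{close}),
\begin{equation}
M(q)\dot r=\tau-\tau_p+b,\qquad\|b\|\le Cau.
\label{rdot}
\end{equation}
Apply (\ref{proj}) with $w=\tau_p$ and $d=\rho u/8$. Since $\|\dot M\|\le C$ and $\|r\|\le Cau$, we obtain
\begin{equation}
W\dot W\le-(\rho/8-Ca)\,u\|r\|+C\mu.
\label{Wdot}
\end{equation}
Whenever $W\ge a^2u^2/2$, we have $\mu\le Ca^2u\|r\|$. For small $a$ it then follows that
\[
\dot W\le-cu<-2a^3u^2\le\tfrac{d}{dt}(a^2u^2).
\]
Thus $W$ cannot reach $a^2u^2$. The solution is bounded, so it exists and satisfies (\ref{tube}) on all of $[t_0,t']$.

To prove (\ref{mean}), integrate (\ref{rdot}) over $I$ and use $M\dot r=\frac{d}{dt}(Mr)-\dot Mr$. By (\ref{tube}), $\|\int_I(\tau-\tau_p)\|\le Ca^2u^2$. Now divide by $au$.

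Finally, let $\Omega_\tau$ be the ball. If $W\ge\sqrt{m_2}\,a^3u^3$, then $\|r\|\ge a^3u^3\ge\mu\tau_{max}$. The term $C\mu$ is then absent from (\ref{Wdot}), so again $\dot W\le-cu$. The same comparison as above gives $W<2\sqrt{m_2}\,a^3u^3$, which is the last claim.
\end{proof}

The controller runs in three stages, all of which use (\ref{law}).

\emph{Braking.} Set $u=1$ and $r=\dot q$ until the first time $t_1\ge0$ at which $\|\dot q\|\le a^3$. From then on, $r$ is given by (\ref{r}).

\emph{Transfer.} Let $t_2=t_1+T$ with $T\ge1/a$. On $[t_1,t_2]$, keep $u=1$ and set
\[
p=p_1+(3x^2-2x^3)(p_2-p_1),\qquad x=(t-t_1)/T,
\]
where $p_1=q(t_1)/(1-a)$ and $p_2=q_d(s(t_2))$.

\emph{Approach.} For $t\ge t_2$, set $p=q_d(s)$ with $\dot s=\lambda$, starting from $\lambda(t_2)=0$ and $u(t_2)=1$.

The next two subsections specify $T$, $s(t_2)$, $\lambda$ and $u$. In both, $s(t_2)$ is known at time $t_1$.

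\begin{lemma}\label{lm:start}
Let Assumptions~\ref{as:static} and \ref{as:init} hold, let $a$ be small, and let $\|p_2\|\le\beta_1+a^2$. Then $t_1$ is finite and the state stays in $\Omega_q$ on $[0,t_1]$. The signal $r$ is continuous at $t_1$, the initial conditions of Lemma~\ref{lm:tube} hold there, and $(p,u)$ is safe on $[t_1,t_2]$.
\end{lemma}
\begin{proof}
Suppose that $\|q\|\le\beta_1$ and $\|\dot q\|\ge a^3$ during braking. Property~\ref{pr:el} and (\ref{proj}) give
\[
\dot E\le\dot q^T(\tau-G_r)\le-\rho\|\dot q\|+Ca^4\le-(\rho-Ca)\|\dot q\|.
\]
So $E$ decreases, $\|\dot q\|<\beta_2$, and the distance travelled is at most $E(0)/(\rho-Ca)$. For small $a$ this keeps $\|q\|\le\beta_1-\gamma/2\le(1-a)\beta_1$. Also $\dot E\le-\rho a^3/2$, so $t_1$ is finite.

The choice of $p_1$ gives $z(t_1)=0$, $r(t_1)=\dot q(t_1)$ and $\|p_1\|\le\beta_1$. During the transfer, $\|p\|\le\beta_1+a^2$ and $\|\dot p\|+\|\ddot p\|\le Ca$. Hence $D(\tau_p)\ge D(G_r(p))-Ca\ge\rho-Ca$, and (\ref{safe}) follows.
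\end{proof}

\subsection{Tracking Using a Vanishing Lead}
Choose $T\ge1/a$ with $\eta(T)<a^2$. For $t\ge t_2$, let
\begin{equation}
\begin{gathered}
\dot u=-au+\eta(t)/a,\qquad s=t+\sigma,\\
\sigma(t)=\frac{u(t)}{a}+\frac1{a^2}\int_t^\infty\eta(h)\,dh.
\end{gathered}
\label{clock}
\end{equation}
Then $\dot\sigma=-u$ and $\lambda=1-u$. The target is ahead of the reference by the time $\sigma$, and it gives up this lead at the rate $u$.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:ref}--\ref{as:init} hold and let $a$ be small. Then the controller (\ref{r}), (\ref{law}) with the timing law (\ref{clock}) gives a unique solution of (\ref{plant}) on $[0,\infty)$, with the following properties.
\begin{enumerate}
\item[(i)] $(q(t),\dot q(t))\in\Omega_q$ for all $t\ge0$.
\item[(ii)] The input is continuous, and $\tau(t)\in\Omega_\tau$ for all $t\ge0$.
\item[(iii)] The signals $q,\dot q,\ddot q,\tau,r,p,\dot p,u,\lambda$ are bounded. If $\Omega_\tau$ is a ball about the origin, so is the unsaturated command $-r/\mu$.
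\item[(iv)] For $t\ge t_2$, $\|e(t)\|+\|\dot e(t)\|\le C\sigma(t)$, and $\sigma$ decreases to zero. If $\eta=0$, then $\sigma(t)=a^{-1}\exp(-a(t-t_2))$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Since $s(t_2)\ge T$, we have $\|p_2\|\le\beta_1+a^2$, and Lemma~\ref{lm:start} applies. We show that the pair remains safe for $t\ge t_2$.

By variation of constants, $u(t)$ is a weighted mean of $1$ and of the values $\eta(h)/a^2$, $h\in[t_2,t]$. These values lie in $[\eta(t)/a^2,1)$. Therefore $0<u(t)<1$ for $t>t_2$. Since $s(t)\ge t$, we also get
\begin{equation}
\eta(s(t))\le\eta(t)\le a^2u(t),\qquad-au\le\dot u\le0.
\label{ubound}
\end{equation}
Together with (\ref{excess}), this gives the first two lines of (\ref{safe}).

For the third line, Lemma~\ref{lm:scale} and $1-\lambda^2\ge u$ yield
\[
D(\tau_\lambda(s))\ge-\eta(s)+(1-\lambda^2)\rho\ge(\rho-a^2)u.
\]
As $|\dot\lambda|\le au$, inequality (\ref{ramp}) gives
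\[
D(\tau_p)\ge(\rho-a^2-m_2Ka)u\ge\rho u/8.
\]
Both one-sided derivatives of $p$ vanish at $t_2$, so the pair is safe on $[t_1,\infty)$. Lemma~\ref{lm:tube} proves existence, uniqueness and (i).

(ii) The signals $r$ and $\mu>0$ are continuous, and $\Pi$ is a continuous map into $\Omega_\tau$.

(iii) This follows from (i), (ii), (\ref{plant}), (\ref{safe}) and Lemma~\ref{lm:tube}. During braking, $\|r\|/\mu\le\beta_2/a^4$.

(iv) We have $\|p-q_d(t)\|\le K\sigma$ and $\|\dot p-\dot q_d(t)\|\le K(u+\sigma)$. Since $u\le a\sigma$, the bound follows from (\ref{close}). Finally, $\eta\to0$ implies $u\to0$, and the integral in (\ref{clock}) tends to zero.
\end{proof}

Combining Theorem~\ref{th:main} with Lemma~\ref{lm:nec} gives an exact criterion.

\begin{corollary}
Let $q_d$ be recurrent, let Assumptions~\ref{as:static} and \ref{as:init} hold, and let $a$ be small. The controller with $\eta=0$ achieves the control objective if and only if some input does. In that case $e$ and $\dot e$ decay exponentially.
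\end{corollary}

\begin{remark}
The usual local setting is covered too. Suppose that $\sup\|q_d\|<\beta_1$, $\sup\|\dot q_d\|<\beta_2$ and $D(\tau_d)\ge\rho$. Then a sufficiently small initial error can replace Assumption~\ref{as:init}. Take the curve $q_d(s(t))$, where $s(0)=0$ and $\dot s$ falls slowly and linearly from $1$ to $0$. By (\ref{scale}) and (\ref{ramp}), it has reserve at least $\rho/2$. Add the cubic on $[0,1]$ that starts at $(e(0),\dot e(0))$ and ends at $(0,0)$, and divide the sum by $1-a$. If the initial error and $a$ are small enough for the given margins, this target is safe with $u=1$. It starts with $z=r=0$ and ends at rest, so by Lemma~\ref{lm:tube} it can replace the braking stage, with its endpoint as $p_1$.
\end{remark}

\subsection{Periodic References of Unknown Feasibility}
The torque bound in Assumption~\ref{as:ref} cannot be checked exactly for an uncertain plant. We now remove it by adapting the speed.

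Let $q_d$ have period $P$, with $\|q_d\|\le\beta_1$ and $\|\dot q_d\|\le\beta_2$. Suppose that finitely many breakpoints divide a period into pieces on which $\ddot q_d$ is Lipschitz. In this subsection, the constants and the threshold for $a$ may also depend on this Lipschitz constant and on the length of the shortest piece. Define
\begin{align*}
R(\lambda)&=\inf_sD(\tau_\lambda(s)),\\
\lambda^*&=\max\{\lambda\in[0,1]:R(\lambda)\ge0\},
\end{align*}
where the infimum omits the breakpoints. The function $R$ is Lipschitz with constant $C$, and $R(0)\ge\rho$. Thus $\lambda^*$ exists and is positive. It is the largest uniform speed factor, up to the requested one, at which the true plant can follow the path. Lemma~\ref{lm:scale} with $\omega=\lambda/\lambda^*$ gives
\begin{equation}
R(\lambda)\ge\rho(\lambda^*-\lambda),\qquad0\le\lambda\le\lambda^*.
\label{Rlower}
\end{equation}

Take $T=1/a$ and $(\lambda_0,u_0)=(0,1)$. From time $t_2$, perform the following steps for $k=0,1,2,\dots$

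\emph{Step 1.} If $k=0$, set $\hat R_0=\rho$. If $k\ge1$, hold $(\lambda,u)=(\lambda_k,u_k)$ while $s$ advances by $2P$, and compute
\[
\hat R_k=\min_ID(\langle\tau\rangle_I)
\]
over all subintervals $I$ of this hold that have length $au_k$. Only the controller's own past input is used.

\emph{Step 2.} If $\hat R_k\ge\rho u_k/2$, say that the test is passed, and set
\begin{equation}
\lambda_{k+1}=\lambda_k+au_k,\quad u_{k+1}=\min\{u_k,1-\lambda_{k+1}\}.
\label{update}
\end{equation}
Otherwise set $\lambda_{k+1}=\lambda_k$ and $u_{k+1}=u_k/2$.

\emph{Step 3.} Move $(\lambda,u)$ linearly to $(\lambda_{k+1},u_{k+1})$ in time $1/a$.

If every test is passed, then $u_k=1-\lambda_k=(1-a)^k$, and each round lasts at most $(2P+1)/a$. Along this \emph{nominal schedule}, $u=1-\lambda$ decays exponentially. Its integral $\sigma_0$ over $[t_2,\infty)$ depends only on $a$ and $P$. The design is completed by setting $s(t_2)=t_2+\sigma_0$.

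\begin{theorem}\label{th:per}
Let $q_d$ be periodic as above, let Assumptions~\ref{as:static} and \ref{as:init} hold, and let $a$ be small. With no condition on $\tau_d$, the controller (\ref{r}), (\ref{law}) with Steps 1--3 has properties (i)--(iii) of Theorem~\ref{th:main}. It also has the following properties.
\begin{enumerate}
\item[(iv)] As $t\to\infty$, we have $\dot s\to\lambda^*$, $q-q_d(s)\to0$ and $\dot q-\lambda^*\dot q_d(s)\to0$.
\item[(v)] Some input achieves the control objective if and only if $\lambda^*=1$. In that case this controller achieves it, and $e,\dot e$ decay exponentially.
\end{enumerate}
\end{theorem}
\begin{proof}
(i)--(iii) The updates preserve $0<u_k\le1-\lambda_k$. They also give $u_k/2\le u_{k+1}\le u_k$, and $\lambda_k\ge a$ for $k\ge1$. Hence $|\dot u|\le au$ and $|\dot\lambda|\le2a^2u$. By (\ref{ramp}) and Lemma~\ref{lm:start}, the pair is safe from $t_1$ onward for as long as the approach stage satisfies
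\begin{equation}
R(\lambda(t))\ge\rho u(t)/4.
\label{inv}
\end{equation}
We prove (\ref{inv}) by induction over the rounds. It holds at $t_2$. Suppose that it holds up to the start of round $k$. It then persists through the hold, so Lemma~\ref{lm:tube} applies up to the end of Step 1. We claim that, for $k\ge1$,
\begin{equation}
|\hat R_k-R(\lambda_k)|\le Cau_k.
\label{est}
\end{equation}

During the hold, $\tau_p=\tau_{\lambda_k}(s)$. Concavity gives $D(\langle\tau_p\rangle_I)\ge R(\lambda_k)$ for every window $I$. Conversely, the hold traverses each piece completely, and $s$ advances by at most $a$ during a window. For small $a$, every interior point $s'$ of a piece is therefore visited, modulo $P$, in a window that stays within the closure of that piece. For this window, $\|\langle\tau_p\rangle_I-\tau_{\lambda_k}(s')\|\le Cau_k$. Taking the infimum over $s'$ and using (\ref{mean}) proves (\ref{est}).

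If the test fails, then $\lambda$ is unchanged and $u$ decreases, so (\ref{inv}) persists through Step 3. If it is passed, then $R(\lambda_k)\ge(\rho/2-Ca)u_k$, also when $k=0$. Since $\lambda$ changes by at most $au_k$, throughout Step 3 we have
\[
R(\lambda)\ge(\rho/2-Ca)u_k\ge\rho u/4.
\]
This completes the induction. Each round lasts at least $1/a$, so the pair is safe on $[t_1,\infty)$. Properties (i)--(iii) follow as in Theorem~\ref{th:main}.

(iv) By (\ref{inv}), $\lambda_k$ increases to a limit $\lambda_\infty\le\lambda^*$. Either $u_k$ is halved infinitely often, or (\ref{update}) eventually always applies and $\sum u_k<\infty$. In both cases $u_k\to0$.

Suppose that $\lambda_\infty<\lambda^*$. By (\ref{Rlower}) and (\ref{est}), every sufficiently late test is passed. Eventually also $u_k<1-\lambda_\infty$, so (\ref{update}) leaves $u_k$ at a positive constant. This contradicts $u_k\to0$. Thus $\lambda_\infty=\lambda^*$, and (\ref{close}) gives (iv).

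(v) If some input achieves the objective, then Lemma~\ref{lm:nec} gives $R(1)\ge0$, that is, $\lambda^*=1$. Conversely, let $\lambda^*=1$. Whenever $u_k=1-\lambda_k$, (\ref{Rlower}) and (\ref{est}) give $\hat R_k\ge(\rho-Ca)u_k$, so the test is passed. By induction, the nominal schedule is followed. The choice of $s(t_2)$ then gives $s(t)-t=\int_t^\infty u$, which decays exponentially. The error estimate in the proof of Theorem~\ref{th:main}(iv) completes the argument.
\end{proof}

\section{Examples}
\subsection{A Two-Link Manipulator}
The arm simulated in \cite{source} has $G_r=0$ and friction coefficients $B=\mathrm{diag}(5.3,1.1)$, which we read as viscous friction. Its limits are $\beta_1=3.6$, $\beta_2=2.1$ and $\|\tau\|\le\tau_{max}$. Its reference is
\[
q_d(t)=[\,0.5\sin t,\ \ 2\cos(t/4)\,]^T.
\]
This reference is smooth and periodic, and it respects the state limits. Moreover,
\[
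\tfrac12\|B\dot q_d\|\le\tfrac14\sqrt{5.3^2+1.1^2}<1.36.
\]
By Remark~\ref{rm:fric}, Assumption~\ref{as:static} holds for every $\tau_{max}\ge1.36$, whatever the inertia parameters are. For small $a$, Theorem~\ref{th:per} therefore applies from any given rest state in $\Omega_q$.

With the parameters of \cite{source}, the first component of $\tau_d(0)$ is $2.65-(0.196+0.242\cos2)/8>2.6$. So the critical level $\max_t\|\tau_d(t)\|$ lies within the range covered. Tracking is exponential for every $\tau_{max}$ at or above this level. Between $1.36$ and this level no input can track, and the controller safely approaches the speed factor $\lambda^*<1$.

\subsection{Limits of Any Controller}\label{sec:limits}
The second example shows that two features of Theorem~\ref{th:main} are unavoidable, even when the model is known.

\begin{theorem}\label{th:limits}
There are a smooth frictionless plant with $n=1$ and $M=1$, constraint sets, a periodic reference $q_*$ and a number $e_0>0$ with the following properties. Assumption~\ref{as:ref} holds with $\eta=0$, Assumption~\ref{as:static} holds for every reference, and:
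\begin{enumerate}
\item[(i)] There are rest states in $\Omega_q$, arbitrarily close to $(q_*(0),\dot q_*(0))$, from which every admissible input with $q-q_*\to0$ has $\sup_t|q-q_*|>e_0$.
\item[(ii)] For every nonincreasing $\eta:[0,\infty)\to[0,\infty)$ with $\int_0^\infty\eta=\infty$, there is a reference satisfying (\ref{excess}) such that $\limsup_{t\to\infty}|e(t)|\ge e_0$ for every admissible input and every initial state.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\rho=1/49$ and consider
\[
\ddot q+G_r(q)=\tau,\qquad|\tau|\le1.
\]
Here $G_r$ is smooth and odd, $|G_r|\le1-\rho$, $G_r=1-\rho$ on $[-1,-\frac12]$, and $G_r=0$ outside $(-2,2)$. Assumption~\ref{as:static} clearly holds.

A \emph{swing} is a motion under an admissible input from rest at a point $\le-1$ to rest at a point $\ge1$, or the time reversal of such a motion. Time reversal preserves the equation. Starting from $-5/2$, apply $\tau=1$, $\tau=G_r(q)$ and $\tau=-1$ for $1$, $4$ and $1$ time units. This is a swing of duration $6$.

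Since $|\ddot q|\le2$ and every swing passes through $0$, swings of duration at most $6$ have bounded positions, velocities and accelerations. By the Arzel\`a--Ascoli theorem and weak-$*$ compactness of the inputs, the least duration $\Theta\in(0,6]$ is attained. For the same reason, among the shortest left-to-right swings there is one with the leftmost starting point. Call it $q_*$.

On $(0,\Theta)$, $q_*$ lies strictly between its end values, since an interior extremum at or beyond one of them would produce a shorter swing. Moreover, $q_*(0)<-1$. Otherwise the motion would cross $[-1,-\frac12]$ from rest with $\ddot q\le\rho$, which takes time at least $7$. By symmetry, $q_*(\Theta)>1$.

Extend $q_*$ by time reversal to a motion of period $2\Theta$. Its maxima occur only at odd multiples of $\Theta$, and its minima only at even multiples. Choose $e_0>0$ so that both extreme values exceed $1+e_0$ in modulus, and so that, for $|s-k\Theta|\le\Theta$,
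\[
|q_*(s)-q_*(k\Theta)|\le2e_0\ \Longrightarrow\ |s-k\Theta|<\Theta/2.
\]
Set $\beta_1=\max|q_*|+e_0$ and $\beta_2=\max|\dot q_*|+e_0$. Then (\ref{excess}) holds for $q_*$ with $\eta=0$.

Let $\varphi$ be an increasing homeomorphism of $[0,\infty)$. Suppose that a motion under an admissible input satisfies $|q-q_*\circ\varphi|\le e_0$ for $t\ge t'$. For each $k$ with $(k-1)\Theta\ge\varphi(t')$, let $\theta_k$ maximize $(-1)^{k+1}q$ over $\{t:|\varphi(t)-k\Theta|\le\Theta\}$. The choice of $e_0$ gives
\begin{equation}
|\varphi(\theta_k)-k\Theta|<\Theta/2,\qquad(-1)^{k+1}q(\theta_k)>1.
\label{turn}
\end{equation}
Thus $\dot q(\theta_k)=0$ and $\theta_k<\theta_{k+1}$, and the motion between these times is a swing. Therefore
\begin{equation}
\theta_{k+1}-\theta_k\ge\Theta.
\label{gap}
\end{equation}

(i) Start from rest slightly to the left of $q_*(0)$. Suppose that $|q-q_*|\le e_0$ for all $t$, and take $\varphi(t)=t$ and $t'=0$. The motion on $[0,\theta_1]$ is a swing that starts to the left of $q_*(0)$, so $\theta_1>\Theta$. By (\ref{gap}), $\theta_k-k\Theta\ge\theta_1-\Theta>0$ for all $k\ge1$. But the extrema of $q_*$ occur only at multiples of $\Theta$, so $q-q_*\to0$ would force $\theta_k-k\Theta\to0$.

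(ii) For a small $\varepsilon>0$, let
\[
w(t)=\varepsilon\int_t^{t+1}\eta,\qquad\varphi(t)=t+\int_0^tw,
\]
and take $q_d=q_*\circ\varphi$. Then $0\le w\le\varepsilon\eta$, $|\dot w|\le\varepsilon\eta$ and $\varphi(t)-t\to\infty$. The torque along $q_d$ differs from the torque along $q_*$ at time $\varphi(t)$ by
\[
(2w+w^2)\,\ddot q_*(\varphi)+\dot w\,\dot q_*(\varphi).
\]
Hence (\ref{excess}) holds for small $\varepsilon$. If $\limsup|e|<e_0$, then (\ref{turn}) and (\ref{gap}) hold for all large $k$. They bound $\varphi(\theta_k)-\theta_k$ from above, which is a contradiction.
\end{proof}

\begin{remark}
Part (i) contradicts \cite[Theorem 1]{source} as stated, where the reference acceleration is only required to be bounded. The inertia is known, and the plant is linearly parameterized with $G_r$ as a regressor. The reference has margin $e_0$ in both state limits, the initial error is arbitrarily small, and a feasible policy exists by our Theorem~\ref{th:main}. However, the BLF of \cite{source} is defined only for $|\dot e+\alpha e|<\alpha e_0/(1+\alpha)$, where $\alpha>0$ is its filter gain. A solution that remains in this domain has $|e|<e_0$, so it cannot converge. The proof in \cite{source} uses an identity $K_d+K_2=M^{-1}$ between two adaptive gains, which their separate update laws do not preserve.
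\end{remark}

\section{Conclusion}
A vanishing time lead lets an uncertain E-L system track references that leave no position, velocity or torque reserve. The guarantees require static authority over gravity and a friction term, limited initial kinetic energy, preview of the reference and rough plant bounds. Under these conditions, a known nonincreasing excess over the limits can always be tolerated precisely when it is integrable. For periodic references within the state limits and with piecewise Lipschitz acceleration, the controller is safe regardless of feasibility and tracks whenever any input can. The gain $1/\mu$ is unbounded and the analysis assumes exact measurements. The effect of noise, and whether preview can be avoided, are not settled here.

\end{document}
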